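# Robust Basic Cyclic Scheduling in Strongly Polynomial Õ(nm) Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Basic Cyclic Scheduling Problem with $n$ tasks, $m\ge n$ precedence constraints and a budget of uncertainty $\Gamma$ on the processing times. Hamaz, Houssin and Cafieri characterized the optimal robust cycle time and gave a binary search for it, each step of which takes $O(n^3\Gamma^2)$ time. For every consistent instance and every budget, integer or not, we compute this cycle time exactly in $\tilde O(nm)$ expected time. The algorithm is randomized, always correct and strongly polynomial. A variant based on fast $(\max,+)$ products takes $O(n^{2.993})$ expected time. We also reduce the directed girth problem to the robust problem with any integer budget between $1$ and $(1-\eta)n$, for fixed $\eta>0$. Under the $k$-Cycle Hypothesis, no $O((nm)^{1-\varepsilon})$ bound therefore holds for all instances with such a budget.

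**Keywords** Robust optimization · Cyclic scheduling · Strongly polynomial algorithms · Parametric search

## 1 Introduction

In cyclic scheduling, a fixed set of tasks is repeated indefinitely, and one wants the shortest possible period, or *cycle time*. The Basic Cyclic Scheduling Problem (BCSP) is the case with uniform precedence constraints and no resource constraints. It is the problem that remains in a cyclic job shop once the order of the tasks on the machines is fixed [1].

Hamaz, Houssin and Cafieri [2] introduced a robust version, the R-BCSP. Following Bertsimas and Sim [3], they let at most $\Gamma$ processing times exceed their nominal values. The cycle time is chosen in advance, and the starting times adapt to the scenario. Their main theorem expresses the optimum as a maximum over circuits and scenarios. They test a given cycle time in $O(n^3\Gamma^2)$ time and propose three optimization algorithms. The bound for one of them depends on the magnitude of the processing times, and the other two bounds involve the number of circuits of the graph. The R-BCSP was later used in work on the robust cyclic job shop ([4]; [5]). We know of no better worst-case bound for it.

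Without uncertainty, the problem is to find a circuit of maximum ratio. For integer data this takes near-linear, weakly polynomial time, by binary search and [6]. Strongly polynomial algorithms have been obtained from the parametric search of Megiddo ([7]; [8]; [9]). These algorithms do not limit the number of special arcs in the circuit, as a budget requires.

Limits on the number of arcs have been studied for fixed weights. The main tool is a small set of *hubs* meeting the long optimal paths, an idea of Ullman and Yannakakis [10]. Orlin et al. [11] find a negative circuit with the fewest arcs in randomized $\tilde O(nm)$ time, where $\tilde O$ hides factors polylogarithmic in $n$. Karczmarz and Sankowski [12] do so deterministically. Vassilevska Williams et al. [13] answer distance queries with a bounded number of arcs in $\tilde O(n)$ time, after $\tilde O(nm)$ preprocessing.

In this paper, we show that the formula of [2] can be evaluated in $\tilde O(nm)$ expected time, whatever the budget and the magnitude of the data. The table lists our bounds. In it, $\mu=m+n\log n$, and $U$ bounds the absolute values of the data when the data and $\Gamma$ are integers.

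| Problem | Bound in [2] | This paper |
|---|---|---|
| Testing a cycle time, deterministic | $O(n^3\Gamma^2)$ | $O(n\mu\log n\log(\Gamma+2))$ |
| Optimum, integer data, deterministic | $O(n^3\Gamma^2\log(nU))$ | $\tilde O(nm\log(nU))$ |
| Optimum, strongly polynomial, expected time | none | $O(n\mu\log^3 n\log(\Gamma+2))$ and $O(n^{2.993})$ |
| Optimum, strongly polynomial, deterministic | none | $O(n^3\log^3 n)$ |

When $m$ and $\Gamma$ are proportional to $n$, the polynomial factor thus drops from $n^5$ to $n^2$. We also show that, under the $k$-Cycle Hypothesis, the exponent of $nm$ cannot be lowered in general.

Our test of a cycle time adapts the hub construction of [12] to walks in which only some arcs are counted. The main new step is the passage from testing to optimizing. The test has up to $\Gamma$ successive layers, so a layer-by-layer parametric search would bring back a factor $\Gamma$. We instead shrink an interval around the optimum until all hub distances are affine functions of the cycle time on it. Three evaluations reveal which distances are not yet affine, and the breakpoints of $n$ random ones eliminate almost all the others. In expectation, $O(\log^2 n)$ tests suffice. The sampling analysis is in the style of Clarkson [14] and Chan [15].

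Section 2 states the problem. Section 3 gives the separation procedure, and Section 4 the optimization algorithms. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Robust Basic Cyclic Scheduling Problem

### 2.1 Problem formulation

An instance is a directed graph $G=(\mathcal T,E)$ with $n\ge2$ tasks and $m\ge n$ arcs. Loops are allowed and there are no parallel arcs. Each arc $e$ has a real *nominal length* $\bar L_e$, a real *deviation* $\hat L_e\ge0$ and an integer *height* $H_e$. As in [2], the instance is assumed *consistent*: every circuit has positive height.

In [2], the lengths come from nonnegative processing times, $\bar L_{ij}=\bar p_i$ and $\hat L_{ij}=\hat p_i$, and every task has a loop of height 1. We call such instances *standard*. Our algorithms do not need this restriction, and our lower bound respects it.

For a real budget $\Gamma\in[0,n]$, let
$$\Xi^\Gamma=\Big\{\xi\in[0,1]^{\mathcal T}:\ \sum_i\xi_i\le\Gamma\Big\},\qquad B=\lfloor\Gamma\rfloor,\qquad\theta=\Gamma-B .$$
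A cycle time $\alpha$ is *feasible* if, for every $\xi\in\Xi^\Gamma$, there are starting times $t_i$ with
$$t_j-t_i+\alpha H_{ij}\ge\bar L_{ij}+\xi_i\hat L_{ij}\qquad\forall (i,j)\in E .$$
The R-BCSP asks for the least feasible value $\alpha^*$. Running times count arithmetic operations and comparisons at unit cost.

**Theorem 1 (Hamaz et al. [2, Theorems 2 and 3])** *A cycle time $\alpha$ is feasible if and only if it is at least*
$$\alpha^*=\max_{c}\ \max_{\xi\in\Xi^\Gamma}\ \frac{\sum_{(i,j)\in c}(\bar L_{ij}+\xi_i\hat L_{ij})}{\sum_{(i,j)\in c}H_{ij}},$$
*where $c$ ranges over the elementary circuits of $G$.*

The theorem is stated in [2] for integer $\Gamma$ and binary $\xi$. It holds in our setting for the same reason: difference constraints are solvable exactly when their graph has no positive circuit. For a fixed circuit, the inner maximum is attained with $\xi_i=1$ on at most $B$ tasks, $\xi_i=\theta$ on at most one more, and $\xi_i=0$ elsewhere. The two settings therefore coincide for integer $\Gamma$.

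### 2.2 Separation problem formulation

We replace each arc $e$ by three copies of height $H_e$:

- a *nominal* arc of length $\bar L_e$;
- a *deviated* arc of length $\bar L_e+\hat L_e$;
- a *partial* arc of length $\bar L_e+\theta\hat L_e$.

Walks consist of such copies. They may repeat tasks and may be empty. A walk $P$ with total length $L(P)$ and total height $H(P)$ has *amplitude* $A_\alpha(P)=L(P)-\alpha H(P)$. It is *positive* if its amplitude is positive. It is *allowed* if it has at most $B$ deviated arcs and at most one partial arc, counted with multiplicity.

**Lemma 1** *A cycle time $\alpha$ is feasible if and only if no allowed closed walk is positive. Moreover, a nonempty allowed closed walk $W$ with $A_{\alpha^*}(W)=0$ yields, in time linear in its size, a circuit and a scenario attaining the maximum in Theorem 1.*

*Proof* The arcs of an elementary circuit have distinct tails, so an allowed elementary circuit defines a scenario. By Theorem 1 and the remark after it, $\alpha^*$ is the largest ratio $L(c)/H(c)$ of such a circuit. An allowed closed walk decomposes into allowed elementary circuits, whose amplitudes add up. This proves the first claim. At $\alpha^*$, the circuits in the decomposition of $W$ have nonpositive amplitudes with sum zero, so each has ratio $\alpha^*$. □

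## 3 Separation procedure

### 3.1 Distances under a budget

We use two *marked graphs* on $\mathcal T$. Each has *free* arcs, *counted* arcs and a bound $K$.

- In $G^{\rm rob}$, the nominal arcs are free, the deviated arcs are counted, and $K=B$.
- In $G^{\rm nom}$, there are no free arcs, the nominal arcs are counted, and $K=n$.

In both graphs, every walk with at most $K$ counted arcs is allowed. The graph $G^{\rm nom}$ is needed only in Section 4.

Fix a marked graph and a value $\alpha$ that is *admissible*, meaning that no circuit of free arcs is positive. Let $D_j(u,v)$ be the largest amplitude of a walk from $u$ to $v$ with at most $j$ counted arcs. It is $-\infty$ if there is no such walk, and in particular $D_{-1}=-\infty$. The empty walk gives $D_j(u,u)\ge0$ for $j\ge0$. Let $\rho$ be the least number of counted arcs in a positive closed walk, with $\rho=\infty$ if there is none.

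The next lemma is the usual dynamic program over the budget, as in robust PERT scheduling [16].

**Lemma 2** *After $O(nm)$ preprocessing, for any task $s$ and any $d\le n$, all values $D_j(s,v)$ and $D_j(v,s)$ with $j\le d$ can be computed in $O((d+1)\mu)$ time. Each finite value comes with a stored walk of $O(n^2)$ arcs attaining it. The length and height of this walk are available in constant time, and its counted arcs in $O(j+1)$ time.*

*Proof* The Bellman-Ford algorithm gives a potential under which all free arcs have nonpositive reduced amplitude. The values $D_0(s,\cdot)$ then take one run of Dijkstra's algorithm, which costs $O(\mu)$ [17].

For $j\ge1$, initialize each task $v$ with the maximum of $D_{j-1}(s,v)$ and of $D_{j-1}(s,u)+A_\alpha(e)$ over the counted arcs $e=(u,v)$. One run of Dijkstra's algorithm on the free arcs gives $D_j(s,\cdot)$. Each layer adds at most $n$ arcs to a walk. With each value we keep its predecessor, the length and height of its walk, and a pointer to the step that added the last counted arc. The values $D_j(\cdot,s)$ are computed in the reversed graph. □

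A walk $P$ from $u$ to $v$ with exactly $j$ counted arcs is *minimal* if
$$A_\alpha(P)=D_j(u,v)>D_{j-1}(u,v).$$
Every finite $D_j(u,v)$ is attained by a minimal walk with at most $j$ counted arcs: take an optimal walk with the fewest counted arcs.

**Observation 1** *Every subwalk of a minimal walk is minimal. Replacing it by a minimal walk with the same ends and the same number of counted arcs gives a minimal walk.*

Indeed, if a subwalk were not minimal, we could replace it so as to increase the amplitude without adding counted arcs, or to remove a counted arc without losing amplitude. The replacement in the second sentence changes neither quantity.

### 3.2 Hub sets

A set $S\subseteq\mathcal T$ is a *$k$-hub set* if, whenever there is a minimal walk from $u$ to $v$ with exactly $k$ counted arcs, some such walk visits $S$. This definition and parts (a) and (c) below adapt those of [12], where every arc is counted.

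**Lemma 3** *Let $k\ge1$ and let $S$ be a $k$-hub set.*

*(a) If $k\le\rho<\infty$, then $D_\rho(s,s)>0$ for some $s\in S$.*

*(b) If a minimal walk from $u$ to $v$ has $j$ counted arcs, where $k\le j\le3k$, then $D_j(u,v)=D_i(u,s)+D_{j-i}(s,v)$ for some $s\in S$ and some $i$ with $0\le i\le2k$ and $0\le j-i\le2k$.*

*(c) Let $1\le h\le\rho$. For every $s\in S$ and $v\in\mathcal T$ with $D_h(s,v)>D_{h-1}(s,v)$, choose a minimal walk $P_{sv}$ from $s$ to $v$ with $h$ counted arcs. Then the counted arcs of $P_{sv}$ have $h$ distinct tails, and any set meeting all the $P_{sv}$ is a $(k+h)$-hub set.*

*Proof* (a) Take a positive closed walk with $\rho$ counted arcs. Let $P$ be a subwalk with $k$ counted arcs, say from $u$ to $v$. If $D_{k-1}(u,v)\ge A_\alpha(P)$, replacing $P$ would contradict the definition of $\rho$. Hence $D_k(u,v)\ge A_\alpha(P)>D_{k-1}(u,v)$. We can therefore replace $P$ by a minimal walk with $k$ counted arcs that visits some $s\in S$. The closed walk remains positive and now visits $s$.

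(b) Write the walk as $P_1P_2P_3$, where $P_2$ has exactly $k$ counted arcs and $P_1,P_3$ have at most $k$ each. By Observation 1, we may assume that $P_2$ visits some $s\in S$. Splitting at this visit gives two minimal walks with at most $2k$ counted arcs each.

(c) Suppose that two counted arcs of $P_{sv}$ have the same tail $x$. The part between these two visits of $x$ is a closed walk with $i$ counted arcs, where $1\le i<h$. It is minimal, so its amplitude exceeds $D_{i-1}(x,x)\ge0$. This contradicts $h\le\rho$.

Now take a minimal walk with $k+h$ counted arcs. By Observation 1, we may assume that a prefix with $k$ counted arcs visits some $s\in S$. At least $h$ counted arcs follow this visit, so some subwalk from $s$ to a task $v$ has exactly $h$ of them. This subwalk is minimal, so $P_{sv}$ is defined and can replace it. The resulting minimal walk visits every set that meets $P_{sv}$. □

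We arrange hub sets in *levels* $t=0,1,\dots$, with parameters
$$k_0=2,\qquad h_t=\lfloor k_t/2\rfloor,\qquad k_{t+1}=k_t+h_t,\qquad d_t=\min(2k_t,K).$$
Level $t$ has a set $S_t$, and $S_0=\mathcal T$. Its *labels* are the values $D_j(s,v)$ and $D_j(v,s)$ for $s\in S_t$, $v\in\mathcal T$ and $0\le j\le d_t$. The level is *clean* if $D_{d_t}(s,s)=0$ for all $s\in S_t$.

If level $t$ is clean and $d_t<K$, we *build* $S_{t+1}$ as follows. Choose walks $P_{sv}$ as in Lemma 3(c), with $S=S_t$ and $h=h_t$. The stored walks of Lemma 2 are a valid choice. For each walk, form the set of tails of its counted arcs. Repeatedly add to $S_{t+1}$ a task that lies in the largest number of sets not yet met, until all are met.

We call $S_0,\dots,S_\ell$ a *hierarchy at $\alpha$* if it can be obtained in this way. A hierarchy has $O(\log(K+2))$ levels.

**Proposition 1** *Let $S_0,\dots,S_\ell$ be a hierarchy at an admissible $\alpha$.*

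*(i) Each $S_t$ is a $k_t$-hub set, and $|S_t|(d_t+1)=O(n\log n)$.*

*(ii) If level $\ell$ is clean, then $\rho>d_\ell$.*

*(iii) For all tasks $u,v$ and all $0\le j\le\min(3k_\ell,K)$,*
$$D_j(u,v)=\max_{0\le t\le\ell}\ \max_{s\in S_t}\ \max_{0\le i\le\min(j,d_t)}\big\{D_i(u,s)+D_{\min(j-i,\,d_t)}(s,v)\big\}.\tag{1}$$

*Proof* We prove (i) and (ii) by induction on $\ell$. Both are immediate for $S_0=\mathcal T$.

Let $\ell\ge1$ and $h=h_{\ell-1}$. Level $\ell-1$ is clean and $d_{\ell-1}<K$, so $\rho>2k_{\ell-1}\ge k_\ell\ge h$. By Lemma 3(c), $S_\ell$ is a $k_\ell$-hub set, and it is built from at most $n^2$ sets of size $h$. Each greedy choice meets at least a fraction $h/n$ of the remaining sets. Thus $|S_\ell|\le1+2(n/h)\ln n$. Since $d_\ell\le\min(8h,n)$, we obtain (i). If $\rho\le d_\ell$, Lemma 3(a) shows that level $\ell$ is not clean, which proves (ii).

In (1), every finite term on the right is the amplitude of a walk from $u$ to $v$ with at most $j$ counted arcs. Conversely, let a minimal walk with $j'\le j$ counted arcs attain $D_j(u,v)$. If $j'\le1$, then $j'\le\min(j,d_0)$, and the term with $t=0$, $s=u$, $i=0$ attains $D_j(u,v)$.

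Otherwise, take the largest $t\le\ell$ with $k_t\le j'$. Then $j'\le3k_t$, and Lemma 3(b) provides $s\in S_t$ and $i$. Both $i$ and $j'-i$ are at most $\min(2k_t,K)=d_t$. Hence $j'-i\le\min(j-i,d_t)$, and the corresponding term attains $D_j(u,v)$. □

Formula (1) is an analogue of the distance oracle of [13]. It has $O(n\log n\log(K+2))$ terms, each a sum of two labels. Since $2k_{\ell+1}\le3k_\ell$, it expresses every label of level $\ell+1$ through labels of lower levels. This is the reason for the growth factor $3/2$, and it is the property used in Section 4.

### 3.3 Separation algorithm

For an arc $e=(u,v)$ of $G$, define, with distances taken in $G^{\rm rob}$,
$$\varphi_e(\alpha)=\bar L_e+\theta\hat L_e-\alpha H_e+D_B(v,u).\tag{2}$$
This is the largest amplitude of an allowed closed walk through the partial copy of $e$.

> **Algorithm 1** Separation
>
> **Step 1:** If the nominal arcs contain a positive circuit, answer "infeasible". Otherwise work in $G^{\rm rob}$ and set $\ell=0$.
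>
> **Step 2:** Compute the labels of level $\ell$. If the level is not clean, answer "infeasible".
>
> **Step 3:** If $d_\ell<B$, build $S_{\ell+1}$, increase $\ell$ by one and go to Step 2.
>
> **Step 4:** Compute every $\varphi_e(\alpha)$ by (1). Answer "feasible" if and only if none is positive.

**Theorem 2** *Algorithm 1 decides whether $\alpha$ is feasible, deterministically, in $O(n\mu\log n\log(\Gamma+2))$ time.*

*Proof* Every answer "infeasible" comes from a positive allowed closed walk, so it is correct by Lemma 1. If Step 4 is reached, Proposition 1(ii) gives $\rho>B$. A positive allowed closed walk must then contain a partial arc, and Step 4 detects it.

Step 1 takes $O(nm)$ time. By Lemma 2 and Proposition 1(i), the labels of one level take $O(n\mu\log n)$ time. The sets of tails have total size $O(n^2\log n)$, and the greedy choice takes linear time when the tasks are kept in buckets by count. There are $O(\log(\Gamma+2))$ levels. Step 4 evaluates (1) $m$ times, which is within the bound. □

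## 4 Resolution approaches for the R-BCSP

Our algorithms maintain an interval $I=[a,b]$ such that
$$a<\alpha^*\le b.\tag{3}$$
Every circuit has height at least 1, so we can start with $b=\sum_e(|\bar L_e|+\hat L_e)$ and $a=-b-1$. To *test* a point of $(a,b)$ is to decide its feasibility, and then to make it the new $b$ if it is feasible and the new $a$ otherwise. This preserves (3). We denote by $\sigma$ the cost of a test, and by $\alpha_{\rm mid}$ the current midpoint of $I$.

We now regard $D_j(u,v)$ as a function of $\alpha$. For admissible $\alpha$, circuits of free arcs can be removed from a walk without loss, so only finitely many walks matter. Hence $D_j(u,v)$ is either identically $-\infty$, or continuous, convex and piecewise affine. Functions that are identically $-\infty$ need no processing and are treated as affine. We repeatedly use the following elementary fact.

**Observation 2** *An affine function that is nonnegative on $I$ is either zero on all of $I$ or positive on all of $(a,b)$.*

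In particular, suppose that $D_j(u,v)$ is finite and affine on $I$, and let $P$ be its stored walk at $\alpha_{\rm mid}$. Then $D_j(u,v)=A_\alpha(P)$ on all of $I$. We represent such a function by the pair $(L(P),H(P))$.

### 4.1 Linearization by sampling

Let $\mathcal F$ be a family of convex piecewise affine functions on $I$. The next procedure shrinks $I$ until all of them are affine.

> **Algorithm 2** Linearization of $\mathcal F$
>
> **Step 1:** Evaluate all functions at $a$, $\alpha_{\rm mid}$ and $b$. Let $\mathcal F'$ consist of those with $2f(\alpha_{\rm mid})<f(a)+f(b)$. If $\mathcal F'$ is empty, return.
>
> **Step 2:** Draw $n$ members of $\mathcal F'$ independently and uniformly. Compute and sort their breakpoints in $(a,b)$.
>
> **Step 3:** Test these breakpoints by binary search until none lies in $(a,b)$. Go to Step 1.

**Proposition 2** *Let $N=|\mathcal F|$ and $q$ be bounded by a fixed polynomial in $n$. Suppose that the whole family can be evaluated at a point of $I$ in time $\tau$. Suppose also that any one member can be written, in $O(q)$ time, as the maximum on $I$ of at most $q$ affine functions. Then Algorithm 2 preserves (3), makes every member affine on $I$, and takes expected time*
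$$O(\tau+N+nq\log n+\sigma\log n).$$

*Proof* A convex function is affine on $[a,b]$ exactly when it meets its chord at the midpoint. So $\mathcal F'$ is the set of members that are not affine. The upper envelope of $q$ lines takes $O(q\log n)$ time to compute, and Step 3 makes $O(\log n)$ tests. One round therefore takes the stated time, and it remains to bound the expected number of rounds by a constant.

Consider one round. For $f\in\mathcal F'$, let $a_f$ be its largest breakpoint in $(a,\alpha^*)$, or $a$ if there is none. Let $b_f$ be its smallest breakpoint in $[\alpha^*,b)$, or $b$ if there is none. Then $f$ is affine on $[a_f,b_f]$.

By (3), the interval $[a',b']$ at the end of the round satisfies $a_g\le a'$ and $b'\le b_g$ for every sampled $g$. If $f$ is not affine on $[a',b']$, then $a_f>a'$ or $b_f<b'$. Thus $a_f$ is strictly larger than all sampled $a_g$, or $b_f$ is strictly smaller than all sampled $b_g$.

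Let $f$ be a further independent uniform draw from $\mathcal F'$. By symmetry among the $n+1$ draws, each of these two events has probability at most $1/(n+1)$. The expected size of the next set $\mathcal F'$ is therefore at most
$$\frac{2|\mathcal F'|}{n+1}\le\frac{|\mathcal F'|}{\sqrt n}.$$
After $r$ rounds, $\mathcal F'$ is nonempty with probability at most $\min(1,Nn^{-r/2})$. The sum of these bounds over $r$ is $O(1)$. □

Each round makes the sampled functions affine, so there are never more than $N$ rounds of sampling.

### 4.2 Parametric hub algorithm

The next procedure builds one hierarchy that is valid throughout $(a,b)$. It applies to a marked graph for which every $\alpha\in I$ is admissible and every $D_0(u,v)$ is affine on $I$.

> **Algorithm 3** Parametric hierarchy
>
> **Step 1:** For $j=1,\dots,d_0$ in turn, linearize $\{D_j(u,v):u,v\in\mathcal T\}$. Set $\ell=0$.
>
> **Step 2:** If level $\ell$ is not clean at $\alpha_{\rm mid}$, output $\alpha^*=b$ and halt the whole computation.
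>
> **Step 3:** If $d_\ell=K$, return.
>
> **Step 4:** Build $S_{\ell+1}$ at $\alpha_{\rm mid}$. Linearize the labels of level $\ell+1$, increase $\ell$ by one and go to Step 2.

**Proposition 3** *With Algorithm 1 as the test, Algorithm 3 takes $O(n\mu\log^3n\log(\Gamma+2))$ expected time. If it halts in Step 2, its output is correct and it has found a nonempty allowed closed walk of amplitude zero at $\alpha^*$. If it returns in Step 3, then all labels are affine on $I$, formula (1) holds on $I$ for all $j\le K$, and $\rho>K$ for every $\alpha\in(a,b)$.*

*Proof* We show that the following invariant holds whenever Step 2 begins:

> The labels of levels $0,\dots,\ell$ are affine on $I$, and $S_0,\dots,S_\ell$ is a hierarchy at every $\alpha\in(a,b)$.

Both properties persist when $I$ shrinks.

*Initialization.* Splitting a walk at its last counted arc gives
$$D_j(u,v)=\max\Big\{D_{j-1}(u,v),\ \max_{e=(x,y)\text{ counted}}\big[D_{j-1}(u,x)+A_\alpha(e)+D_0(y,v)\big]\Big\}.$$
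Once $D_0$ and $D_{j-1}$ are affine, this is a maximum of at most $m+1$ affine functions. Proposition 2 thus applies to each of the at most four calls in Step 1, and the invariant holds for $\ell=0$.

*Next level.* Assume the invariant, and suppose that level $\ell$ is clean at $\alpha_{\rm mid}$. By Observation 2 applied to the functions $D_{d_\ell}(s,s)$, it is clean on all of $I$.

Suppose that $d_\ell<K$, and let $h=h_\ell$. Since $h\le d_\ell$, the functions $D_h(s,v)$ and $D_{h-1}(s,v)$ with $s\in S_\ell$ are labels, hence affine. When both are finite, Observation 2 applies to their difference. Finiteness does not depend on $\alpha$. Therefore the set of pairs with $D_h(s,v)>D_{h-1}(s,v)$ is the same for all $\alpha\in(a,b)$.

For such a pair, the walk $P_{sv}$ stored at $\alpha_{\rm mid}$ attains $D_h(s,v)$ on all of $I$. It is thus minimal at every $\alpha\in(a,b)$. The same walks, and so the same set $S_{\ell+1}$, are a valid choice at every such $\alpha$.

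By Proposition 1(iii), formula (1) holds on $(a,b)$ for every label of level $\ell+1$. By continuity it holds on $I$. Its terms are sums of labels of levels at most $\ell$, so they are known affine functions. Proposition 2 applies with $q=O(n\log^2n)$, and Step 4 restores the invariant.

*Halting in Step 2.* Some label $f=D_{d_\ell}(s,s)$ is positive at $\alpha_{\rm mid}$. Since $d_\ell\le K$, the closed walks that define $f$ are allowed. Lemma 1 and (3) then give $f(\alpha^*)=f(b)=0$. A nonzero affine function has at most one root, so $b=\alpha^*$. The walk stored for $f$ at $\alpha_{\rm mid}$ is nonempty and has amplitude $f(\alpha^*)=0$ at $\alpha^*$.

*Returning in Step 3.* Level $\ell$ is clean on $I$ and $K=d_\ell\le2k_\ell$. The claims follow from Proposition 1(ii) and (iii), and continuity.

*Running time.* There are $O(\log n)$ linearizations. In each, $N=O(n^2\log n)$ and $q=O(m+n\log^2n)$. The family is evaluated by Lemma 2, so $\tau=O(n\mu\log n)$. Formula (1) is expanded only for the sampled labels. By Proposition 2 and Theorem 2, one linearization takes $O(n\mu\log^2n\log(\Gamma+2))$ expected time. This also covers the other work of a level. □

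We apply this procedure twice. The first application supplies the affine nominal distances that the second one needs.

> **Algorithm 4** Optimal robust cycle time
>
> **Step 1:** Initialize $I$ and run Algorithm 3 on $G^{\rm nom}$.
>
> **Step 2:** Linearize the functions $D_0(u,v)$ of $G^{\rm rob}$, for $u,v\in\mathcal T$.
>
> **Step 3:** Run Algorithm 3 on $G^{\rm rob}$.
>
> **Step 4:** Use (1) and (2) to write each $\varphi_e$ as a maximum of affine functions. Output the largest root of any of these affine functions.

**Theorem 3** *For every consistent instance and every real $\Gamma\in[0,n]$, Algorithm 4 computes $\alpha^*$, a critical circuit and a worst-case scenario. It is always correct and strongly polynomial, and its expected running time is*
$$O\big(n(m+n\log n)\log^3n\,\log(\Gamma+2)\big)=\tilde O(nm).$$

*Proof* In $G^{\rm nom}$ every $\alpha$ is admissible, and $D_0(u,v)$ is $0$ if $u=v$ and $-\infty$ otherwise. So Proposition 3 applies to Step 1. If the computation halts there, Lemma 1 gives the circuit and the scenario.

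Otherwise, no nominal elementary circuit is positive on $(a,b)$, nor on $I$ by continuity. Every $\alpha\in I$ is then admissible for $G^{\rm rob}$, and $D_0$ in $G^{\rm rob}$ equals $D_n$ in $G^{\rm nom}$. Formula (1) for $G^{\rm nom}$ writes each of these functions as a maximum of $O(n\log^2n)$ affine functions. Lemma 2 for $G^{\rm rob}$ evaluates all of them in $O(n\mu)$ time. Hence Proposition 2 applies to Step 2, after which Proposition 3 applies to Step 3. If the computation halts there, we again conclude by Lemma 1.

Suppose that Step 4 is reached. For every $\alpha\in(a,b)$ we have $\rho>B$, so $\alpha$ is infeasible exactly when some $\varphi_e(\alpha)$ is positive. This happens on the nonempty interval $(a,\alpha^*)$, so Step 4 has at least one finite affine function. Each of these functions is the amplitude of a nonempty allowed closed walk, made of a partial arc and two stored walks. It has negative slope, and its root is at most $\alpha^*$ by Lemma 1.

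Let $\beta$ be the largest root. Every $\alpha\in(a,\alpha^*)$ makes one of the functions positive, and so $\alpha<\beta$. Thus $\beta=\alpha^*$. Lemma 1, applied to a walk with this root, gives the circuit and the scenario.

Step 4 takes $O(nm\log n\log(\Gamma+2))$ time, and Propositions 2 and 3 bound the other steps. By the remark after Proposition 2, the number of operations is polynomial in $n$ for all random choices.

Finally, each affine function is stored as the length and height of a walk with $O(n^2)$ arcs. Each endpoint of $I$ is an initial endpoint or a quotient $(L(P)-L(P'))/(H(P)-H(P'))$ for two such walks. On rational input, all numbers therefore have polynomial encoding length. □

### 4.3 Dense graphs and deterministic variants

Let $M(n)\ge n^2$ bound the time of a $(\max,+)$ product of two real $n\times n$ matrices. Entries $-\infty$ can be replaced by a sufficiently negative number. Alman and Vassilevska Williams [18] obtained a truly subcubic algorithm for this product. Barouch Essayag and Zabokritskiy [19, Theorem 1.1] compute it deterministically in $O(n^{2.9929729})$ time, using only additions, subtractions and comparisons of reals.

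**Theorem 4** *For every consistent instance and every real $\Gamma\in[0,n]$, the value $\alpha^*$ can be computed in $O(M(n)\log^3n)$ expected time, hence in $O(n^{2.993})$ expected time. It can be computed deterministically in $O(n^3\log^3n)$ time.*

*Proof* For $t\in\{0,\theta,1\}$, form the matrix with entry $\bar L_e+t\hat L_e-\alpha H_e$ at each arc $e$ and $-\infty$ elsewhere. Replace each diagonal entry by its maximum with 0, and call the result $X_t$. With products and powers in the $(\max,+)$ algebra, put
$$Y=X_0^{\,n},\qquad Z=X_\theta\,Y\,(X_1Y)^{B}.$$
A diagonal entry of $Z$ is the largest amplitude in a fixed finite set of allowed closed walks, which includes the empty walk. Every allowed elementary circuit belongs to one of these sets, when started at its partial arc if it has one. By Lemma 1, $\alpha$ is feasible exactly when the diagonal of $Z$ is zero. Repeated squaring computes $Z$ with $O(\log n)$ products, so we can take $\sigma=O(M(n)\log n)$.

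Now linearize the entries of the matrices $X_t$, with $q=2$. Then linearize the entries of each of the $O(\log n)$ products, in the order of computation. When both factors have affine entries, Proposition 2 applies with $q=n$ and $\tau=O(M(n))$. Afterwards, the coefficients of the product are obtained by interpolation at $a$ and $b$. The total expected time is $O(M(n)\log^3n)$.

At the end, some diagonal entry of $Z$ is positive at $a$. It is affine on $I$ and vanishes at both $\alpha^*$ and $b$. Hence $b=\alpha^*$.

For the deterministic bound, use the cubic product and take all of $\mathcal F'$ in Step 2 of Algorithm 2. One round then suffices. It spends $O(n^3\log n)$ time on breakpoints and $O(n^3\log^2n)$ time on tests. □

**Proposition 4** *If $\Gamma$ is an integer and all lengths, deviations and heights are integers of absolute value at most $U$, then $\alpha^*$ can be computed deterministically in $\tilde O(nm\log(nU))$ time.*

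*Proof* By Theorem 1, $\alpha^*$ is a fraction with denominator at most $nU$. Two distinct such fractions differ by at least $(nU)^{-2}$. After $O(\log(nU))$ bisection steps with Algorithm 1, the interval $I$ contains only one of them, and continued fractions recover it. □

## 5 A conditional lower bound

The *girth* of a directed graph is the least number of arcs in a circuit. We reduce its computation to the R-BCSP with a prescribed budget. Giving each vertex its own $\Gamma$ uncertain tasks would multiply the number of tasks by $\Gamma$. We therefore let $\Gamma$ vertices share one path, and use the budget to force a circuit to leave this path at the position matching its entry. Kociumaka and Polak [20] use a related trade between weight and number of arcs for shortest paths with few arcs.

**Theorem 5** *Let $Q=(V,F)$ be a loopless directed graph with $\nu$ vertices, and let $g,\Gamma\ge1$ be integers. In $O(\nu+|F|+\Gamma)$ time one can build a consistent standard instance with at most $5\nu+\Gamma$ tasks, $O(\nu+|F|+\Gamma)$ arcs, heights in $\{0,1\}$ and integer processing times in $[0,2\Gamma g]$, such that, with budget $\Gamma$,*
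$$\alpha^*>2\Gamma g\iff Q\text{ has a circuit with fewer than }g\text{ arcs}.$$

*Proof* Put $\bar\alpha=2\Gamma g$. All amplitudes are taken at $\bar\alpha$. Since $\Gamma$ is an integer, binary scenarios suffice. We use two kinds of task.

- A *certain task of cost $w$*, with $0\le w\le\bar\alpha$, has $\bar p=\bar\alpha-w$ and $\hat p=0$. Its outgoing arcs have height 1, hence amplitude $-w$.
- An *uncertain task* has $\bar p=0$ and $\hat p=2g$. Its outgoing arcs, other than its loop, have height 0. Their amplitude is $2g$ if the task deviates and 0 otherwise.

Every task has a loop of height 1. No loop is positive, because $\bar p+\hat p\le\bar\alpha$.

Make each vertex of $Q$ a certain task of cost 1, and keep the arcs of $Q$. Partition $V$ into $\lceil\nu/\Gamma\rceil$ groups of at most $\Gamma$ vertices. For a group $v_1,\dots,v_q$, add a path $z_1\to\dots\to z_{q+\Gamma-1}$ of uncertain tasks. For each $i\le q$, add:

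- a certain task $x_i$ of cost $g(\Gamma-i)$ and a certain task $y_i$ of cost $g(\Gamma+i-1)$;
- the arcs $(x_i,z_i)$, $(z_{i+\Gamma-1},y_i)$ and $(y_i,v_i)$;
- an arc $(u,x_i)$ for each $(u,v_i)\in F$.

There are $4\nu+\lceil\nu/\Gamma\rceil(\Gamma-1)\le5\nu+\Gamma$ tasks, and the number of arcs is as stated. The arcs of height 0 form no circuit, so the instance is consistent.

An elementary circuit other than a loop consists of vertices of $V$ and of *detours* $x_i,z_i,\dots,z_{j+\Gamma-1},y_j$, each within one group. Such a detour has $r=\Gamma+j-i\ge1$ uncertain tasks. If $\delta\le\min(r,\Gamma)$ of them deviate, the arcs leaving its tasks have total amplitude
$$2g\delta-g(\Gamma-i)-g(\Gamma+j-1)=g(2\delta-r-\Gamma+1).$$
This equals $g$ if $\delta=r=\Gamma$. It is at most 0 in all other cases, and at most $-g$ if $\delta=0$.

A positive circuit must therefore contain a detour with $\delta=r=\Gamma$, and thus with $i=j$. This detour uses the whole budget. A second detour would have $\delta=0$ and cancel the gain, so there is none. The rest of the circuit is a path of $Q$ from $v_i$ to a vertex $u$ with $(u,v_i)\in F$. If this path has $\kappa$ vertices, the amplitude is $g-\kappa$. So $Q$ has a circuit with $\kappa<g$ arcs.

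Conversely, take an elementary circuit of $Q$ with $\kappa<g$ arcs. Replace one arc $(u,v_i)$ by the detour from $x_i$ to $y_i$, and let its $\Gamma$ uncertain tasks deviate. The amplitude is $g-\kappa>0$. Theorem 1 completes the proof. □

The *$k$-Cycle Hypothesis* states that for every $\varepsilon>0$ there is a $k$ such that a circuit with $k$ arcs cannot be detected in directed graphs with $m$ arcs in $O(m^{2-\varepsilon})$ time, on a word RAM with logarithmic word size. It implies that the directed girth cannot be computed in $O(m^{2-\varepsilon})$ time for any $\varepsilon>0$ [21, Theorem 1.1]. The related APSP and 3SUM hypotheses were recently refuted [18], but we know of no refutation of this one. Theorem 5 does not depend on it.

**Corollary 1** *Fix $\eta\in(0,1)$ and $\varepsilon>0$. Let $\Gamma(n)$ be an integer, computable in $O(n)$ time, with $1\le\Gamma(n)\le(1-\eta)n$ for large $n$. Under the $k$-Cycle Hypothesis, no word RAM algorithm solves all standard instances with budget $\Gamma(n)$ in $O((nm)^{1-\varepsilon})$ time. This holds even for heights in $\{0,1\}$ and integer processing times of magnitude $O(n^2)$.*

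*Proof* We may assume $\varepsilon<1/2$. Let $Q=(V,F)$ have no loops and no isolated vertices, so that $\nu\le2|F|$. Put $n=\lceil5\nu/\eta\rceil$. Then $5\nu+\Gamma(n)\le n$, so the instance of Theorem 5 can be padded to $n$ tasks, using tasks of zero duration that carry only their loop. Both $n$ and $m$ are $O(|F|)$. Binary search over $g\le\nu+1$ would then compute the girth in $O(|F|^{2-2\varepsilon}\log|F|)$ time. □

The same proof covers randomized algorithms if the hypothesis is assumed for them. Since the case $\Gamma=0$ takes near-linear time on such data [6], the hypothesis implies that a single deviation already makes the problem polynomially harder.

## 6 Conclusions and perspectives

The optimal cycle time of a consistent R-BCSP instance can be computed exactly in strongly polynomial $\tilde O(nm)$ expected time, for integer and fractional budgets. Under the $k$-Cycle Hypothesis, the exponent of $nm$ cannot be lowered for all densities at once. On very dense graphs it can, as Theorem 4 shows.

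Randomness enters only through the sample in Algorithm 2, and we do not know how to remove it at a polylogarithmic cost while remaining strongly polynomial. Our results are worst-case bounds, and we report no experiments. A natural next step is to compare Algorithm 1, as a pruning test, with the robust Howard algorithm used in the branch-and-bound method of [4].
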